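\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\trt}{\mathrm{trt}}

\title{Triple Differences without a Functional Form}
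\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Triple differences (DDD) designs tolerate unobserved group-by-partition, group-by-time, and partition-by-time shocks. The usual argument requires these shocks to add up. We show that overlap can take the place of additivity. Untreated outcomes may depend on three-way fixed effects and on an unknown, possibly time-varying function of three multidimensional unobserved shocks. With many groups, partitions, and pre-treatment periods, counterfactual means are identified if the shocks overlap and the pre-treatment periods are informative about the time-invariant shock. The second condition holds for every continuous function that is stable over time. Identification holds although the shocks cannot be recovered and no two units share their shock histories. It follows from a nonlinear counterpart of the DDD identity, which bounds the disagreement of two models on the treated cells by their disagreement on the untreated cells. For Lipschitz functions of scalar shocks, with all panel dimensions of order $n$, the minimax mean squared error is $1/n$ up to logarithms, both for cell-level counterfactuals and for the average effect on the treated.

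\medskip
\noindent\textbf{JEL:} C14; C21; C23.\\
\textbf{Keywords:} Triple Differences; Nonseparable Models; Three-Way Fixed Effects; Latent Overlap; Minimax Rates.
\end{abstract}

\section{Introduction}

Many policies reach a unit only if its group has enabled the policy and its partition of the population is eligible. Since Gruber (1994), researchers have studied such policies by triple differences (DDD). The design is attractive because it accommodates three kinds of unobserved confounders. In the study of genetically modified crops by Hansen and Wingender (2023), for example, a country may be well suited to a crop, a country may have a good year, and a crop may have a good year. All three can be related to treatment.

Ortiz-Villavicencio and Sant'Anna (2025) show that three-way fixed effects regressions can fail when observed covariates matter, and they develop estimators that are valid under a conditional DDD parallel trends assumption. This removes the functional form restrictions on what is observed. The assumption itself is still motivated by a functional form for what is unobserved, because differencing eliminates the three confounders when they add up. If the return to good weather depends on the soil and on the crop's technology, they do not. Does the credibility of DDD come from the design, or from additivity?

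This article shows that, in large panels with overlap, the design is enough. We study the model
\[
Y_{ijt}(\infty)=\gamma_{ij}+\gamma_{it}+\gamma_{jt}+f_t(A_{ij},B_{it},C_{jt})+u_{ijt}
\]
for the untreated outcome of partition $j$ in group $i$ at time $t$. Nothing on the right-hand side is observed or known. The shocks $A$, $B$, and $C$ may be vectors, may be serially and cross-sectionally dependent, and may shift in distribution exactly when and where the policy is enabled. The function $f_t$ need not be monotone, differentiable, or of low rank. The additive model is the case $f=0$.

We prove three results. Theorem \ref{thm:id} bounds the mean squared difference between two such models on the treated cells by a constant times their difference on the untreated cells, plus an explicit remainder. Theorem \ref{thm:est} turns this into an estimator with a finite-sample risk bound, which implies identification for arbitrary continuous interactions from a single post-treatment period. Theorem \ref{thm:minimax} shows that the estimator is minimax optimal, up to logarithms, for Lipschitz functions of scalar shocks and long post-treatment windows. In that class, cell-level counterfactuals can be estimated at essentially the rate that is optimal under additivity.

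The price is that groups, partitions, and pre-treatment periods must all be numerous, and that the shocks entering $f_t$ must overlap. Our estimator is also a finite but exponentially large search. The results establish what DDD data can reveal, and they do not supply a practical algorithm.

\textbf{Related literature:} Olden and M{\o}en (2022), Ortiz-Villavicencio and Sant'Anna (2025), Hsieh (2026), and Liu (2026) work under versions of DDD parallel trends. They need neither long panels nor many partitions. Akbari and Kiyavash (2024) extend the changes-in-changes model of Athey and Imbens (2006), assuming monotonicity and equality across groups of a particular composition of transport maps. Zhuang (2024) applies synthetic control methods to a transformed DDD outcome. Models for three-dimensional panels allow a known link function (Weidner and Zylkin, 2021) or multilinear interactions (Feng et al., 2024; Freeman, 2026).

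The closest work concerns the two-way nonparametric factor model $Y_{it}(\infty)=f(\alpha_i,\lambda_t)+u_{it}$. Feng (2020), Athey and Imbens (2025), and Deaner et al.\ (2026) identify treatment effects in that model by finding untreated units whose mean paths resemble those of treated units, using distances like that of Zhang et al.\ (2017). Our relevance assumption plays the role of the injectivity conditions in this literature. The matching strategy is unavailable in our model, since any two units face different paths of time-varying shocks. We know of no earlier identification result for an unknown function of all three pair-level shocks.

Pair-level latent variables appear in the Aldous--Hoover theory of exchangeable arrays (Aldous, 1981; Hoover, 1979), and $2\times2\times2$ configurations are central to hypergraph quasirandomness (Gowers, 2006). These ideas motivated our approach, but we use none of their theorems. The proofs borrow Maurey's sampling argument (Pisier, 1981), the matching condition of Hall (1935), least squares over latent labels (Gao et al., 2015), and moment-matching lower bounds (Lepski et al., 1999).

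\textbf{Organization of the paper:} Section \ref{sec:frame} sets out the model. Section \ref{sec:impl} explains why familiar strategies fail in it. Section \ref{sec:theory} states the formal results, and Section \ref{sec:concl} concludes. The Supplemental Appendix contains the proofs.

\section{Framework}\label{sec:frame}

There are groups $i$, such as countries, partitions $j$, such as crops, and periods $t$. A \emph{unit} is a pair $(i,j)$, and a \emph{cell} is a triple $(i,j,t)$. Group $i$ enables treatment at date $S_i$, possibly infinite, and partition $j$ is eligible if $Q_j=1$. A cell is treated if $t\ge S_i$ and $Q_j=1$. We observe an outcome $Y_{ijt}$ in every cell and write $Y_{ijt}(\infty)$ for the untreated potential outcome. All probabilities are conditional on the $S_i$ and $Q_j$.

Fix a cohort $g$, a set $\cT_0$ of periods before $g$, and a set $\cT_1$ of $T_1$ periods from $g$ onward. Define
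\[
I_1=\{i:S_i=g\},\qquad I_0=\{i:S_i>\max\cT_1\},\qquad J_q=\{j:Q_j=q\},
\]
and let $I=I_0\cup I_1$ and $J=J_0\cup J_1$. We use the cells in $I\times J\times(\cT_0\cup\cT_1)$. They form eight blocks, of which only $I_1\times J_1\times\cT_1$ is treated. Staggered adoption is handled one cohort at a time.

Throughout, $\kappa\ge2$ is a constant, $x\lesssim y$ means that $x$ is at most $y$ times a constant depending only on $\kappa$, and $\avg$ denotes an unweighted average.

\begin{assumption}{S}[Panel Size]\label{as:S}
Each of $I_0,I_1,J_0,J_1,\cT_0$ has between $n$ and $\kappa n$ elements, where $n\ge3$, and $1\le T_1\le\kappa n$.
\end{assumption}

\subsection{Parameters of interest}

Our first target is the average effect on the treated cells,
\[
ATT=\avg_{I_1\times J_1\times\cT_1}\big(Y_{ijt}-Y_{ijt}(\infty)\big).
\]
For $\cT_1=\{t\}$ this is the finite-population group-time effect $ATT(g,t)$, from which event-study parameters are built. Treated outcomes are unrestricted.

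Our second target is the array $M$ of untreated cell means, defined below, on the treated block. For any array, $\|\cdot\|_\trt^2$ is its mean square over the treated cells, $\|\cdot\|_\pre^2$ is its mean square over the four blocks in $\cT_0$, and $\|\cdot\|_\post^2$ is its mean square over the three \emph{untreated} blocks in $\cT_1$.

\subsection{Identification assumptions}

\begin{assumption}{NA}[No Anticipation or Spillovers]\label{as:NA}
$Y_{ijt}=Y_{ijt}(\infty)$ in every untreated cell.
\end{assumption}

Let $\V=\mathbb R$ if additive unit effects are included in the model, and $\V=\{0\}$ if they are not. All results hold for both choices.

\begin{assumption}{DDD-NS}[Nonseparable Three-Way Model]\label{as:NS}
$Y_{ijt}(\infty)=M_{ijt}+u_{ijt}$, where
\begin{equation}\label{eq:model}
M_{ijt}=\gamma_{ij}+\gamma_{it}+\gamma_{jt}+f_t(A_{ij},B_{it},C_{jt}).
\end{equation}
The shocks $A_{ij},B_{it},C_{jt}$ lie in $[0,1]^d$. The additive effects and the nonrandom functions $f_t$ take values in $[-1,1]$, and $\gamma_{ij}\in\V$. Given all shocks and additive effects, the $u_{ijt}$ are independent and satisfy $\E e^{\lambda u_{ijt}}\le e^{\lambda^2/2}$ for all real $\lambda$.
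\end{assumption}

The additive effects may depend arbitrarily on treatment and on the shocks. Only the shocks must overlap.

\begin{assumption}{LO}[Latent Overlap]\label{as:LO}
Given all the other shocks, each shock has a density on $[0,1]^d$ with values in $[1/\kappa,\kappa]$.
\end{assumption}

These densities may differ across all indices and may depend on treatment status. Stationarity and independence are not required. Because $f_t$ varies with $t$, the scale on which $B_{it}$ and $C_{jt}$ are measured is specific to each period.

The last assumption says that unit types that behave alike before treatment would also have behaved alike afterward.

\begin{assumption}{PR}[Pre-Treatment Relevance]\label{as:PR}
There are $\Lambda\ge1$ and $\eta\ge0$ such that, for all $a,\tilde a\in[0,1]^d$ and $v\in\V$, the functions $\Delta_t(b,c)=f_t(a,b,c)-f_t(\tilde a,b,c)+v$ satisfy
\[
\max_{t\in\cT_1}\ \sup_{b,c}\ \Delta_t(b,c)^2\le\Lambda\avg_{s\in\cT_0}\iint\Delta_s(b,c)^2\,db\,dc+\eta .
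\]
\end{assumption}

\begin{remark}\label{rem:PR}
Suppose that the $f_t$ share a modulus of continuity $\omega$ in the maximum norm. In each of the following cases, Assumption \ref{as:PR} holds for every $\eta>0$ with a constant $\Lambda(\eta)$ that does not depend on $n$.

(i) \emph{The function $f_t$ does not depend on $t$.} Choose $r\le1$ with $\omega(r)\le\sqrt\eta/4$. If $\Delta(b,c)^2>\eta$, then $|\Delta|\ge|\Delta(b,c)|/2$ on a cube of volume $r^{2d}$. Hence $\Lambda(\eta)=4r^{-2d}$ works. No injectivity or rank condition is involved.

(ii) \emph{A fixed function $f^{\pre}$ applies throughout $\cT_0$, and $f^{\pre}(a,\cdot,\cdot)-f^{\pre}(\tilde a,\cdot,\cdot)$ is not a constant in $\V$ for any $a\neq\tilde a$.} The post-treatment functions are otherwise arbitrary. For $|v|\ge4$ the inequality holds with $\Lambda=9$. For $|v|\le4$, a left-hand side above $\eta$ keeps $|a-\tilde a|+|v|$ away from zero. On that compact set the integral is continuous and positive.
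\end{remark}

\section{Implications for Empirical Practices}\label{sec:impl}

\subsection{Differencing, matching, and recovering the shocks}

Suppose that a crop's yield is determined by its scarcest input, so that $Y_{ijt}(\infty)=\min\{A_{ij},B_{it},C_{jt}\}$, and that the policy has no effect. Let the shocks be independent and uniform, except that after the policy date $B_{it}$ in enabling groups and $C_{jt}$ in eligible partitions have density $\frac12+x$. This raises their survival functions by $x(1-x)/2$. For a continuously differentiable, strictly increasing $\phi$, the DDD contrast of the eight block averages of $\phi(Y)$ therefore has expectation
\[
\frac14\int_0^1\phi'(x)\,x^2(1-x)^3\,dx>0 .
\]
DDD is biased at every sample size and on every such outcome scale. Yet this model satisfies all our assumptions, by Remark \ref{rem:PR}(i).

Matching on pre-treatment histories does not repair this. Every other unit differs from $(i,j)$ in the entire path of $B$ or the entire path of $C$. As all dimensions grow together, no untreated unit tracks a typical treated unit.

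Nor can one estimate the shocks and then control for them. Take $f(a,b,c)=\cos2\pi(a+b+c)$. Replacing $A_{ij}$ by $A_{ij}+\zeta_i$ and $B_{it}$ by $B_{it}-\zeta_i$ modulo one, for arbitrary constants $\zeta_i$, preserves both the data and Assumption \ref{as:LO}. The shocks are thus not identified even up to a common relabeling. Whether two groups received the same shock has no observable answer.

\subsection{A nonlinear triple difference}

Our argument compares two candidate models that both fit the untreated cells. For each untreated unit we construct a \emph{dictionary}, which translates every possible value of the unit shock in the first model into a value in the second. Different units may need different dictionaries.

Consider a treated cell $(i_1,j_1,t)$. Choose a comparison group $i_0$ with the same time-$t$ shock as $i_1$ according to the \emph{first} model. Choose a comparison partition $j_0$ with the same time-$t$ shock as $j_1$ according to the \emph{second} model. Now pass the treated unit's shock through the dictionaries of $(i_0,j_1)$, $(i_0,j_0)$, and $(i_1,j_0)$. In the double difference across these four units, the first model cancels entirely. What remains is the gap between two unit types of the second model.

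These two types can also be compared before treatment, when all four units are untreated. They must behave alike then, and Assumption \ref{as:PR} carries this forward. The treated cell is thereby controlled by three post-treatment terms and four pre-treatment terms, just as in linear DDD. The appendix makes this outline rigorous. The main difficulty is that the data reveal only one entry of each dictionary.

\section{The econometrics of nonseparable DDD designs}\label{sec:theory}

Let $\cF$ be a class of sequences $f=(f_t)_{t\in\cT_0\cup\cT_1}$ that satisfy Assumption \ref{as:PR} with common constants $(\Lambda,\eta)$. We assume that $\cF$ is totally bounded in the supremum norm over $(t,a,b,c)$. Let $\cF_r\subset\cF$ be a smallest $r$-cover, and put $H(r)=\log|\cF_r|$.

Divide $[0,1]^d$ into $k$ congruent cubes. Call $(\eps,k)$ \emph{admissible} if
\[
\eps^2\in\{1,\tfrac12,\tfrac14,\dots\},\qquad \eps^2\ge\frac1n,\qquad \frac1\eps\le k\le\frac{n}{16\kappa\log n},
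\]
and, for all $f\in\cF$ and all $t$, $f_t$ varies by at most $\eps$ on each product of three cubes. With $\cD=\{1,\frac12,\dots,\eps^2\}$, define
\begin{equation}\label{eq:rho}
\rho=\eps^2+\frac{\log^3n}{n}+\frac1{n^2}\sum_{\delta\in\cD}\delta\,H(\sqrt\delta).
\end{equation}

\subsection{Identification}

A \emph{configuration} is a choice of $f\in\cF$ together with values of all shocks and additive effects in the ranges allowed by Assumption \ref{as:NS}. It determines an array $M$ through \eqref{eq:model}.

Appendix \ref{app:balance} defines when the shocks of a configuration are \emph{balanced}. Balance is a finite-sample version of overlap. It consists of finitely many inequalities on the frequencies with which shocks fall in specified unions of cubes. These inequalities depend only on $\cF$, $\V$, $\kappa$, $\eps$, $k$, and the index sets.

\begin{theorem}[Nonlinear DDD Inequality]\label{thm:id}
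Let Assumption \ref{as:S} hold and let $(\eps,k)$ be admissible.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:LO}, the probability that the shocks are not balanced is $\lesssim n^{-2}$.
\item[(b)] The arrays $M$ and $M'$ of any two configurations with balanced shocks satisfy
\begin{equation}\label{eq:main}
\|M-M'\|_\trt^2\lesssim\|M-M'\|_\post^2+\Lambda\big(\|M-M'\|_\pre^2+\rho\big)+\eta .
\end{equation}
\end{enumerate}
\end{theorem}

Part (b) is deterministic. The two configurations may have different functions, shocks, and additive effects, and either may be chosen after seeing the data. If the untreated cell means were known, the counterfactuals compatible with them and with balance would form a set of squared diameter $\lesssim\Lambda\rho+\eta$. This is true for every $T_1\ge1$.

\begin{remark}\label{rem:need}
Neither Assumption \ref{as:LO} nor Assumption \ref{as:PR} can be dropped. Let $d=1$. First, let $f_s=ab/2$ before treatment, with $A_{ij}\le\frac13$ for untreated units and $A_{ij}\ge\frac23$ for treated units. The post-treatment functions $0$ and $(a-\frac13)_+/2$ generate the same untreated data and different counterfactuals. Both satisfy Assumption \ref{as:PR}, by \eqref{eq:PRcheck} below. Second, let $f_s=0$ before treatment and $f_t=a$ afterward. The distribution of $A_{ij}$ among treated units then determines the counterfactual and leaves no trace in the untreated data, even under overlap.
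\end{remark}

\subsection{Estimation and optimality}

Call a configuration \emph{discrete} if $f\in\cF_\eps$, its shocks are cube centers, and its additive effects are multiples of $1/k$. The estimator has three steps, with ties broken by a fixed rule.

\emph{Step 1.} On the pre-treatment cells, let $\widetilde M$ be the least squares fit among all discrete configurations.

\emph{Step 2.} Let $m=\min\{n,\lceil\sqrt{nT_1}\rceil\}$. A \emph{predictor} specifies $f\in\cF_\eps$, a set $\cA\subset\cT_0$ of $m$ periods, and discrete values of all $(B_{it},\gamma_{it})$ and $(C_{jt},\gamma_{jt})$ for $t\in\cA\cup\cT_1$. For each unit, it fits a discrete pair $(A_{ij},\gamma_{ij})$ by least squares to that unit's $m$ outcomes in $\cA$. It then evaluates \eqref{eq:model} on $\cT_1$. On the untreated post-treatment cells, let $\widetilde M$ be the predictor with the smallest sum of squared residuals there. This construction keeps the unit shocks from fitting post-treatment noise.

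\emph{Step 3.} Among discrete configurations with balanced shocks, choose one whose array $\widehat M$ minimizes
\[
\|\widehat M-\widetilde M\|_\post^2+\Lambda\|\widehat M-\widetilde M\|_\pre^2 .
\]
If there is no such configuration, set $\widehat M=0$. Let $\widehat{ATT}$ be the average of $Y_{ijt}-\widehat M_{ijt}$ over the treated cells.

\begin{theorem}[Risk Bound]\label{thm:est}
Let Assumptions \ref{as:S}, \ref{as:NA}, \ref{as:NS}, and \ref{as:LO} hold with $f\in\cF$, and let $(\eps,k)$ be admissible. Then
\[
\E\|\widehat M-M\|_\trt^2+\E(\widehat{ATT}-ATT)^2\lesssim\Lambda\Big(\rho+\frac{\log n}{\sqrt{nT_1}}\Big)+\frac{H(\eps)}{n^2T_1}+\eta .
\]
\end{theorem}

As in Athey and Imbens (2025), we establish identification in a large panel by exhibiting a consistent estimator.

\begin{corollary}[Identification without a Functional Form]\label{cor:id}
Fix $\kappa$, $d$, a modulus of continuity $\omega$, and a function $\Lambda(\cdot)\ge1$. Consider all models satisfying Assumptions \ref{as:S}, \ref{as:NA}, \ref{as:NS}, and \ref{as:LO} in which every $f_t$ has modulus $\omega$ and Assumption \ref{as:PR} holds with $(\Lambda(\eta),\eta)$ for every $\eta>0$. There are estimators for which, uniformly over these models,
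\[
\E\|\widehat M-M\|_\trt^2+\E(\widehat{ATT}-ATT)^2\to0\qquad\text{as }n\to\infty .
\]
In particular, $ATT(g,t)$ is identified whenever the shocks enter through a continuous function that does not change over time.
\end{corollary}

\begin{remark}
The corollary also gives distributional effects. Suppose that $Y_{ijt}(\infty)=h(A_{ij},B_{it},C_{jt},\xi_{ijt})$, where the $\xi_{ijt}$ are i.i.d.\ and independent of the shocks. If $\mathbb P(h(a,b,c,\xi)\le y)$ is continuous in $(a,b,c)$, the corollary applies to the outcome $1\{Y_{ijt}\le y\}$. It identifies the counterfactual distribution function at $y$ without any monotonicity of $h$.
\end{remark}

For the last result, let $d=1$ and fix $\Lambda\ge32$. Let $\mathcal P_n$ contain all models satisfying Assumptions \ref{as:NA}, \ref{as:NS}, \ref{as:LO}, and \ref{as:PR} with $\eta=0$, in which $f_t=f^{\pre}$ on $\cT_0$ and $f_t=f^{\post}$ on $\cT_1$. Both functions are unknown and $1$-Lipschitz in the maximum norm.

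\begin{theorem}[Minimax Rates]\label{thm:minimax}
Let Assumption \ref{as:S} hold with $T_1\ge n$. For all sufficiently large $n$,
\begin{align*}
\frac1n&\lesssim\inf_{\widehat M}\sup_{\mathcal P_n}\E\|\widehat M-M\|_\trt^2\lesssim\frac{\Lambda\log^3n}{n},\\
\frac1{n\log^6n}&\lesssim\inf_{\widehat{ATT}}\sup_{\mathcal P_n}\E(\widehat{ATT}-ATT)^2\lesssim\frac{\Lambda\log^3n}{n},
\end{align*}
where the infima are over all estimators. The three-step estimator attains the upper bounds. The lower bounds hold for every $T_1\ge1$, and the first holds even if $f=0$ is known.
\end{theorem}

For cell-level counterfactuals in this class, knowing that the model is additive improves the risk by at most a logarithmic factor. For the ATT the comparison is different. Under additivity, linear DDD averages away the noise and has mean squared error of order at most $n^{-3}$ when $T_1\ge n$. Without additivity, averaging over treated cells cannot improve the worst-case exponent.

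\section{Concluding remarks}\label{sec:concl}

The identifying power of a DDD design does not depend on its confounders being additive. In a large panel with overlap and informative pre-treatment periods, it is enough that each confounder is constant along one of the three dimensions. The seven untreated blocks then determine the eighth, whatever the continuous interaction among the confounders.

Several questions remain open. We do not provide an efficient algorithm or a limiting distribution. For a single post-treatment period in the Lipschitz class, Theorem \ref{thm:est} gives a mean squared error of order $n^{-1/2}\log n$, which does not match our lower bounds. Our proof also needs many enabling groups and many eligible partitions, so it does not cover designs with only a few of either, including the crop application that motivated our examples.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

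Akbari, S. and N. Kiyavash (2024). Non-linear triple changes estimator for targeted policies. arXiv:2402.12583.

Aldous, D. (1981). Representations for partially exchangeable arrays of random variables. \emph{Journal of Multivariate Analysis} 11, 581--598.

Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74, 431--497.

Athey, S. and G. Imbens (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.

Deaner, B., C.-W. Hsiang, and A. Zeleneev (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Feng, G., J. Gao, F. Liu, and B. Peng (2024). Estimation and inference for three-dimensional panel data models. arXiv:2404.08365.

Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Freeman, H. (2026). Linear multidimensional regression with interactive fixed-effects. arXiv:2209.11691.

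Gao, C., Y. Lu, and H. Zhou (2015). Rate-optimal graphon estimation. \emph{Annals of Statistics} 43, 2624--2652.

Gowers, W. T. (2006). Quasirandomness, counting and regularity for 3-uniform hypergraphs. \emph{Combinatorics, Probability and Computing} 15, 143--184.

Gruber, J. (1994). The incidence of mandated maternity benefits. \emph{American Economic Review} 84, 622--641.

Hall, P. (1935). On representatives of subsets. \emph{Journal of the London Mathematical Society} 10, 26--30.

Hansen, C. W. and A. M. Wingender (2023). National and global impacts of genetically modified crops. \emph{American Economic Review: Insights} 5, 224--240.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Hoover, D. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

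Hsieh, M. H. (2026). Stacked triple differences. arXiv:2604.22982.

Kolmogorov, A. and V. Tikhomirov (1959). $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk} 14(2), 3--86.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Liu, Y. (2026). Matched triple-differences: A framework for covariate adjustment. arXiv:2610.04223.

Olden, A. and J. M{\o}en (2022). The triple difference estimator. \emph{Econometrics Journal} 25, 531--553.

Ortiz-Villavicencio, M. and P. H. C. Sant'Anna (2025). Better understanding triple differences estimators. arXiv:2505.09942.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, expos\'e 5.

Weidner, M. and T. Zylkin (2021). Bias and consistency in three-way gravity models. \emph{Journal of International Economics} 132, 103513.

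Zhang, Y., E. Levina, and J. Zhu (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104, 771--783.

Zhuang, C. C. (2024). A way to synthetic triple difference. arXiv:2409.12353.
\par}

\newpage
\appendix
\begin{center}{\Large Supplemental Appendix}\end{center}

\section{Proofs of Main Results}

We use three elementary facts.

\textbf{(F1)} Let $\xi_1,\dots,\xi_N\in[0,1]$. Suppose that the mean of $\xi_l$ given its predecessors lies in $[\mu_l/\theta,\theta\mu_l]$, for constants $\mu_l\ge0$ and $\theta\ge1$. Then
\[
\E\exp\Big(\sum\xi_l-2\theta\sum\mu_l\Big)\le1,\qquad \E\exp\Big(\frac1{2\theta}\sum\mu_l-\sum\xi_l\Big)\le1 .
\]
This follows from $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. It applies to functions of the shocks, because the density bounds in Assumption \ref{as:LO} persist when we condition on only some of the other shocks.

\textbf{(F2)} If $\E e^{V_l}\le1$ for $l=1,\dots,N$, then $\E\max_lV_l\le\log N$, by Jensen's inequality.

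\textbf{(F3)} Summing a geometric series gives
\[
\sum_{\delta\in\cD}\delta\,1\{y>\delta\}\le2y\quad(y\ge0),\qquad y\le\eps^2+\sum_{\delta\in\cD}\delta\,1\{y>\delta\}\quad(0\le y\le1).
\]

\subsection{Balance and auxiliary lemmas}\label{app:balance}

Let $\cX$ be the set of $k$ cube centers, and let $\nu$ be the uniform distribution on it. A \emph{label} is an element $z=(x,x',v)$ of
\[
\cZ=\cX\times\cX\times\big(k^{-1}\mathbb Z\cap[-2,2]\big).
\]
It records a shock in a first configuration, a shock in a second, and the difference between their additive effects. Whenever a label is attached to a unit $(i,j)$, we restrict $\cZ$ to $v\in\V$. Note that $|\cZ|\le5k^3$. For $f,f'\in\cF$, define the residual
\[
R_t(z_1,z_2,z_3)=\tfrac18\big[f_t(x_1,x_2,x_3)-f'_t(x_1',x_2',x_3')+v_1+v_2+v_3\big]\in[-1,1].
\]
We also use a null label $\varnothing$, and we set $R_t=0$ if any argument is null.

A \emph{rectangle} is one of the six sets $I_\alpha\times J_\beta$ (for $\alpha,\beta\in\{0,1\}$), $I\times\cT_0$, and $J\times\cT_0$. A \emph{probe} for $(f,f')$ on a rectangle $E$ is an array $(\varphi_e)_{e\in E}$ of functions on $\cZ$. According to the type of $E$, it has the form
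\[
\varphi_{ij}(z)=R_t(z,y_i,w_j),\qquad \varphi_{is}(z)=R_s(y_i,z,w_s),\qquad \varphi_{js}(z)=R_s(y_j,w_s,z).
\]
Here $y$ and $w$ are vectors with entries in $\cZ\cup\{\varnothing\}$, and in the first case $t$ is any one period. A probe has one label per row and per column, so the logarithm of the number of probes for $(f,f')$ is $\lesssim n\log n$.

A \emph{cost} is a convex combination $c=(c_e)_{e\in E}$ of squared probes for one pair $(f,f')$. Since the zero array is a probe, a cost multiplied by a number in $[0,1]$ is again a cost.

For $\delta\in\cD$, let $m_\delta=\lceil16\delta^{-1}\log(4|E||\cZ|)\rceil$. Let $\cG_\delta(E)$ contain all arrays of sets
\[
G_e=\Big\{z:\avg_{l\le m_\delta}\varphi^l_e(z)^2\le\tfrac94\delta\Big\},\qquad e\in E,
\]
where $\varphi^1,\dots,\varphi^{m_\delta}$ are probes for one pair in $\cF_{\sqrt\delta}\times\cF_{\sqrt\delta}$. Then
\begin{equation}\label{eq:count}
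\log|\cG_\delta(E)|\lesssim H(\sqrt\delta)+\delta^{-1}n\log^2n .
\end{equation}

\begin{lemma}\label{lem:sandwich}
For every cost $c$ on $E$ and every $\delta\in\cD$, some $G\in\cG_\delta(E)$ satisfies $\{c_e\le\delta\}\subset G_e\subset\{c_e\le4\delta\}$ for all $e\in E$.
\end{lemma}

\begin{proof}
Draw $m_\delta$ probes independently, using the convex weights that define $c$. An average $\bar\xi$ of $N$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ satisfies
\[
\mathbb P\big(|\bar\xi^{1/2}-\mu^{1/2}|>x\big)\le2e^{-Nx^2}.
\]
This follows from the relative entropy form of the Chernoff bound (Hoeffding, 1963, Theorem 1) and the inequality $\mathrm{kl}(q,\mu)\ge(\sqrt q-\sqrt\mu)^2$. Take $x=\sqrt\delta/4$ and a union bound over $(e,z)$. With probability at least $1/2$, the root mean square of the sampled probes is everywhere within $\sqrt\delta/4$ of $\sqrt{c_e(z)}$.

Fix such a sample. Replacing $f$ and $f'$ by nearest members of $\cF_{\sqrt\delta}$ changes each probe by at most $\sqrt\delta/4$. The resulting root mean square is within $\sqrt\delta/2$ of $\sqrt{c_e(z)}$. Comparing it with $\frac32\sqrt\delta$ gives both inclusions.
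\end{proof}

We now define balance. Put $K_0=4\kappa^2$. For $G\in\cG_\delta(E)$ and $U\subset\cX$, let
\[
N_e(U)=\{x':(x,x',v)\in G_e\text{ for some }x\in U\text{ and some }v\}.
\]
Let $U_e$ be the first maximizer of $\nu(U)-K_0\nu(N_e(U))$, in a fixed ordering of the subsets of $\cX$. The \emph{tests} on $E$ at scale $\delta$ are the following arrays of subsets of $\cX$:
\begin{enumerate}
\item[(i)] for each $G\in\cG_\delta(E)$, the arrays $(U_e)_e$ and $(N_e(U_e))_e$, and the two arrays defined in the same way with $x$ and $x'$ interchanged;
\item[(ii)] for each $G,\widetilde G\in\cG_\delta(E)$, the array whose entry at $e$ is the projection of $G_e\setminus\widetilde G_e$ on the first coordinate.
\end{enumerate}
There are at most $5|\cG_\delta(E)|^2$ tests. Set $r_\delta=n^{-2}\log\big(5n^3\max_E|\cG_\delta(E)|^2\big)$. By \eqref{eq:count} and $|\cD|\le1+\log_2n$,
\begin{equation}\label{eq:sumr}
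\eps^2+\sum_{\delta\in\cD}\delta r_\delta\lesssim\rho .
\end{equation}

Round each shock to the center of its cube, and let $X_e$ be the rounded shock with index $e$. The shocks are \emph{balanced} if the following two conditions hold.
\begin{enumerate}
\item[(B1)] For every rectangle $E$, every $\delta\in\cD$, and every test $(W_e)$ on $E$ at scale $\delta$,
\[
\frac1{2\kappa}\avg_e\nu(W_e)-r_\delta\le\avg_e1\{X_e\in W_e\}\le2\kappa\avg_e\nu(W_e)+r_\delta .
\]
\item[(B2)] For every $t\in\cT_1$ and $\alpha\in\{0,1\}$, every point of $\cX$ has relative frequency in $[1/(4\kappa k),3\kappa/k]$ among the rounded $(B_{it})_{i\in I_\alpha}$, and also among the rounded $(C_{jt})_{j\in J_\alpha}$.
\end{enumerate}

Put $K=10K_0$. A \emph{dictionary} is a probability measure on $\cZ$ under which each of the first two coordinates has a density in $[\frac12,K]$ with respect to $\nu$. In the next two lemmas, $Z_e=(X_e,X'_e,v_e)$ is an array of labels on a rectangle $E$, and both $X$ and $X'$ satisfy (B1). The first lemma replaces each realized label by a whole dictionary.

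\begin{lemma}\label{lem:forward}
For every cost $c$ on $E$, there are dictionaries $\pi_e$ such that
\[
\avg_e\int c_e\,d\pi_e\lesssim\avg_ec_e(Z_e)+\rho .
\]
\end{lemma}

\begin{proof}
For each $\delta$, take $G$ from Lemma \ref{lem:sandwich} and put $h_e(\delta)=\nu(U_e)-K_0\nu(N_e(U_e))$. If $X_e\in U_e$ and $c_e(Z_e)\le\delta$, then $X'_e\in N_e(U_e)$. The lower bound in (B1) for $X$ and the upper bound for $X'$ therefore give
\[
\frac1{2\kappa}\avg_e\nu(U_e)-r_\delta\le2\kappa\avg_e\nu(N_e(U_e))+r_\delta+\avg_e1\{c_e(Z_e)>\delta\}.
\]
Equivalently,
\begin{equation}\label{eq:hall}
\avg_eh_e(\delta)\le2\kappa\Big(2r_\delta+\avg_e1\{c_e(Z_e)>\delta\}\Big).
\end{equation}

Let $\tau_e$ be the minimum of $\int c_e\,d\pi$ over probability measures on $\cZ$ with first marginal $\nu$ and second marginal at most $K\nu$. This linear program is feasible, and duality gives
\[
\tau_e=\max_{p:\cX\to[0,\infty)}\Big\{\int\chi_p\,d\nu-K\int p\,d\nu\Big\},\qquad \chi_p(x)=\min_{x',v}\{c_e(x,x',v)+p(x')\}.
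\]
Since $K\ge1$, subtracting $\min p$ from $p$ does not lower the objective. We may thus assume that $\min p=0$, so that $0\le\chi_p\le1$.

If $\chi_p(x)>5\delta$ and $(x,x',v)\in G_e$, then $p(x')>\delta$, because $c_e\le4\delta$ on $G_e$. Hence $N_e(\{\chi_p>5\delta\})\subset\{p>\delta\}$. The maximality of $U_e$ yields
\[
\nu(\chi_p>5\delta)\le h_e(\delta)+K_0\,\nu(p>\delta).
\]
Multiply by $\delta$, sum over $\cD$, and use (F3):
\[
\frac15\int\chi_p\,d\nu\le\eps^2+\sum_\delta\delta h_e(\delta)+2K_0\int p\,d\nu .
\]
Because $K=10K_0$, it follows that $\tau_e\le5\eps^2+5\sum_\delta\delta h_e(\delta)$. Now \eqref{eq:hall}, (F3), and \eqref{eq:sumr} give $\avg_e\tau_e\lesssim\avg_ec_e(Z_e)+\rho$.

The same argument applies with the two coordinates interchanged. The average of the two minimizing measures is the required dictionary.
\end{proof}

The second lemma takes us back to the realized labels.

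\begin{lemma}\label{lem:back}
Let $c$ and $\ell$ be costs on $E$, and put $\psi_e(x)=\max_{x',v}\big(\ell_e(x,x',v)-\frac18c_e(x,x',v)\big)_+$. Then
\[
\avg_e\ell_e(Z_e)\lesssim\avg_ec_e(Z_e)+\avg_e\int\psi_e\,d\nu+\rho .
\]
\end{lemma}

\begin{proof}
At scale $\delta$, Lemma \ref{lem:sandwich} provides $G$ for $c$ and $\widetilde G$ for $\ell$. Let $(W_e)$ be the associated test of type (ii). If $\ell_e(Z_e)>4\delta$ and $c_e(Z_e)\le\delta$, then $X_e\in W_e$. If $x\in W_e$, some label with first coordinate $x$ has $\ell_e>\delta$ and $c_e\le4\delta$, so $\psi_e(x)>\delta/2$. By (B1),
\[
\avg_e1\{\ell_e(Z_e)>4\delta\}\le\avg_e1\{c_e(Z_e)>\delta\}+2\kappa\avg_e\nu(\psi_e>\delta/2)+r_\delta .
\]
Multiply by $\delta$, sum, and apply (F3) and \eqref{eq:sumr}.
\end{proof}

The last lemma is the standard oracle inequality for least squares. Here $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:ls}
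Let $Y=\mu+u$, where $u$ has independent coordinates with $\E e^{\lambda u_l}\le e^{\lambda^2/2}$. If $\hat\mu$ is the least squares fit in a fixed set of $N$ vectors, then every $\mu^\circ$ in that set satisfies $\E|\hat\mu-\mu|^2\le3|\mu^\circ-\mu|^2+16\log N$.
\end{lemma}

\begin{proof}
Optimality gives $|\hat\mu-\mu|^2\le|\mu^\circ-\mu|^2+2\langle u,\hat\mu-\mu^\circ\rangle$. For fixed $x$, we have $\E\exp\{\frac18(2\langle u,x\rangle-\frac14|x|^2)\}\le1$. By (F2), $2\E\langle u,\hat\mu-\mu^\circ\rangle\le\frac14\E|\hat\mu-\mu^\circ|^2+8\log N$. Finally, use $|\hat\mu-\mu^\circ|^2\le2|\hat\mu-\mu|^2+2|\mu^\circ-\mu|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

\textbf{Part (a).} By (F1) and Markov's inequality, a given test violates (B1) with probability at most $2e^{-|E|r_\delta}\le2e^{-n^2r_\delta}$. Summing over the tests, the six rectangles, and at most $n$ scales gives at most $12n^{-2}$. The same bounds with tolerance $1/(4\kappa k)$ show that a given frequency violates (B2) with probability at most $2e^{-n/(4\kappa k)}\le2n^{-4}$. There are $4kT_1\le4\kappa n^2$ such frequencies.

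\medskip
\noindent\textbf{Part (b).} In both configurations, round the shocks to cube centers and the additive effects to multiples of $1/k$. This changes each entry of $M$ and $M'$ by at most $3\eps$. Since $\eps^2\le\rho$ and $\Lambda\ge1$, it suffices to treat the rounded configurations. Each function $\Delta_s$ in Assumption \ref{as:PR} varies by at most $2\eps$ on a product of two cubes, so
\begin{equation}\label{eq:gridPR}
\max_{t\in\cT_1}\sup_{b,c}\Delta_t(b,c)^2\le2\Lambda\avg_{s\in\cT_0}\iint\Delta_s^2\,d\nu\,d\nu+8\Lambda\eps^2+\eta .
\end{equation}

Let $Z_{ij}=(A_{ij},A'_{ij},\gamma_{ij}-\gamma'_{ij})$, and define $Z_{it}$ and $Z_{jt}$ in the same way. Then $M_{ijt}-M'_{ijt}=8R_t(Z_{ij},Z_{it},Z_{jt})$. On each rectangle $I_\alpha\times J_\beta$, the arrays
\[
p_{ij}(z)=\avg_{s\in\cT_0}R_s(z,Z_{is},Z_{js})^2,\qquad q_{ij}(z)=\avg_{t\in\cT_1}R_t(z,Z_{it},Z_{jt})^2
\]
are costs. Put
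\[
\Theta=\|M-M'\|_\pre^2+\Lambda^{-1}\|M-M'\|_\post^2+\rho .
\]

\textsc{Step 1: Dictionaries for units.} Apply Lemma \ref{lem:forward} to the cost $(p+q/\Lambda)/2$ on each rectangle of untreated units. By Assumption \ref{as:S}, the resulting dictionaries satisfy
\begin{equation}\label{eq:units}
\avg_{I_\alpha\times J_\beta}\int(p_{ij}+q_{ij}/\Lambda)\,d\pi_{ij}\lesssim\Theta,\qquad(\alpha,\beta)\ne(1,1).
\end{equation}
For $(i,j)\in I_1\times J_1$, let $\pi_{ij}$ be \emph{any} probability measure on $\cZ\cup\{\varnothing\}$ whose restriction to $\cZ$ has first marginal at most $\nu$. Write
\[
\bar p=\avg_{I_1\times J_1}\int p_{ij}\,d\pi_{ij},\qquad \bar q=\avg_{I_1\times J_1}\int q_{ij}\,d\pi_{ij}.
\]
Steps 2--4 show that, for every such choice,
\begin{equation}\label{eq:claim}
\bar q\le K_1\big(\Lambda(\bar p+\Theta)+\eta\big),
\end{equation}
where $K_1\ge1$ depends only on $\kappa$.

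\medskip
\textsc{Step 2: Dictionaries for pre-treatment shocks.} On $I\times\cT_0$, the array
\[
c_{is}(z)=\avg_{j\in J}\int R_s(y,z,Z_{js})^2\,\pi_{ij}(dy)
\]
is a cost. Indeed, it is the mean square of the probe obtained by drawing $j$ uniformly, drawing $y_i\sim\pi_{ij}$ for each $i$, and setting $w_s=Z_{js}$. Moreover,
\[
\avg_{I\times\cT_0}c_{is}(Z_{is})=\avg_{I\times J}\int p_{ij}\,d\pi_{ij}\lesssim\bar p+\Theta .
\]
Lemma \ref{lem:forward} gives dictionaries $\pi_{is}$ with $\avg\int c_{is}\,d\pi_{is}\lesssim\bar p+\Theta$. Next, on $J\times\cT_0$, the array
\[
c_{js}(z)=\avg_{i\in I}\iint R_s(y,w,z)^2\,\pi_{ij}(dy)\,\pi_{is}(dw)
\]
is a cost: draw $i$ uniformly, and then draw all $y_j\sim\pi_{ij}$ and $w_s\sim\pi_{is}$ independently. Since $\avg c_{js}(Z_{js})=\avg\int c_{is}\,d\pi_{is}$, another application of the lemma gives dictionaries $\pi_{js}$ such that
\begin{equation}\label{eq:product}
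\avg_{I\times J\times\cT_0}L_{ijs}\lesssim\bar p+\Theta,\qquad L_{ijs}=\int R_s^2\,d(\pi_{ij}\otimes\pi_{is}\otimes\pi_{js}).
\end{equation}

\textsc{Step 3: A chain through four units.} Fix any $i_\alpha\in I_\alpha$ and $j_\beta\in J_\beta$, for $\alpha,\beta\in\{0,1\}$. Draw four labels in turn:
\begin{align*}
z_{11}&=(a,a',v_{11})&&\text{from }\pi_{i_1j_1},\\
z_{01}&=(a,a_1',v_{01})&&\text{from }\pi_{i_0j_1}\text{ given that its first coordinate is }a,\\
z_{00}&=(a_2,a_1',v_{00})&&\text{from }\pi_{i_0j_0}\text{ given that its second coordinate is }a_1',\\
z_{10}&=(a_2,a_3',v_{10})&&\text{from }\pi_{i_1j_0}\text{ given that its first coordinate is }a_2 .
\end{align*}
If $z_{11}=\varnothing$ we stop. All expectations and laws below are restricted to the event $z_{11}\neq\varnothing$.

Suppose that the coordinate passed on to a dictionary $\pi$ has density at most $D$ with respect to $\nu$. Then the next label has law at most $2D\pi$, and its other coordinate has density at most $2DK$. Starting from $D=1$, we find that
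\begin{equation}\label{eq:dom}
\text{the law of }z_{\alpha\beta}\text{ is at most }8K^2\pi_{i_\alpha j_\beta}.
\end{equation}
Put $v=v_{11}-v_{01}+v_{00}-v_{10}\in\V$. For every period $t$, define
\[
\Delta_t(b,c)=f'_t(a_3',b,c)-f'_t(a',b,c)+v .
\]
Let $y_\alpha=(b,b'_\alpha,\cdot)$ be two labels with the same first coordinate, and let $w_\beta=(c_\beta,c',\cdot)$ be two labels with the same second coordinate. Then, in every period,
\begin{equation}\label{eq:identity}
R_t(z_{11},y_1,w_1)-R_t(z_{01},y_0,w_1)+R_t(z_{00},y_0,w_0)-R_t(z_{10},y_1,w_0)=\tfrac18\Delta_t(b_1',c').
\end{equation}
To verify this, note that the terms in $f$ are
\[
f_t(a,b,c_1)-f_t(a,b,c_1)+f_t(a_2,b,c_0)-f_t(a_2,b,c_0)=0,
\]
and the terms in $f'$ are
\[
-f'_t(a',b_1',c')+f'_t(a_1',b_0',c')-f'_t(a_1',b_0',c')+f'_t(a_3',b_1',c').
\]
The third coordinates of the $y_\alpha$ and $w_\beta$ cancel, and those of the $z_{\alpha\beta}$ sum to $v$.

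We first use \eqref{eq:identity} in a period $s\in\cT_0$. Draw $y_1\sim\pi_{i_1s}$, and draw $y_0$ from $\pi_{i_0s}$ given the first coordinate of $y_1$. Draw $w_1\sim\pi_{j_1s}$, and draw $w_0$ from $\pi_{j_0s}$ given the second coordinate of $w_1$. Take the families $(z_{\alpha\beta})$, $(y_\alpha)$, and $(w_\beta)$ to be independent. As in \eqref{eq:dom}, each triple $(z_{\alpha\beta},y_\alpha,w_\beta)$ has law at most a constant times $\pi_{i_\alpha j_\beta}\otimes\pi_{i_\alpha s}\otimes\pi_{j_\beta s}$. The pair $(b_1',c')$ is independent of the $z_{\alpha\beta}$ and has density at least $\frac14$ with respect to $\nu\otimes\nu$. Squaring \eqref{eq:identity} therefore gives
\[
\E\iint\Delta_s^2\,d\nu\,d\nu\lesssim\sum_{\alpha,\beta}L_{i_\alpha j_\beta s}.
\]
Applying \eqref{eq:gridPR} to $f'$, we conclude that, for every choice of the four indices,
\begin{equation}\label{eq:loop}
\E\max_{t\in\cT_1}\sup_{b,c}\Delta_t(b,c)^2\lesssim\Lambda\Big(\sum_{\alpha,\beta}\avg_{s\in\cT_0}L_{i_\alpha j_\beta s}+\eps^2\Big)+\eta .
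\end{equation}

\textsc{Step 4: Matching after treatment.} Fix $t\in\cT_1$. Draw $i_1$ uniformly from $I_1$, and then draw $i_0$ uniformly among the groups in $I_0$ with $B_{i_0t}=B_{i_1t}$. Independently, draw $j_1$ uniformly from $J_1$, and then draw $j_0$ uniformly among the partitions in $J_0$ with $C'_{j_0t}=C'_{j_1t}$. By (B2), these matches exist, and the laws of $i_0$ and $j_0$ are at most $12\kappa^2$ times the uniform laws. Hence each pair $(i_\alpha,j_\beta)$ has law at most a constant times the uniform law on $I_\alpha\times J_\beta$.

Given these indices, draw the chain of Step 3. The matching allows us to use \eqref{eq:identity} with $y_\alpha=Z_{i_\alpha t}$ and $w_\beta=Z_{j_\beta t}$. Solve for its first term, square, and take expectations. By \eqref{eq:dom}, \eqref{eq:loop}, and \eqref{eq:product},
\begin{multline*}
\avg_{I_1\times J_1}\int R_t(z,Z_{it},Z_{jt})^2\,\pi_{ij}(dz)\\
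\lesssim\sum_{(\alpha,\beta)\neq(1,1)}\ \avg_{I_\alpha\times J_\beta}\int R_t(z,Z_{it},Z_{jt})^2\,\pi_{ij}(dz)+\Lambda(\bar p+\Theta)+\eta .
\end{multline*}
Averaging over $t\in\cT_1$ and using \eqref{eq:units} proves \eqref{eq:claim}.

\medskip
\textsc{Step 5: Return to the realized labels.} Put $\lambda=8K_1\Lambda$. On $I_1\times J_1$, consider Lemma \ref{lem:back} with $c=p$ and $\ell=q/\lambda$. Choose the measures $\pi_{ij}$ left free in Step 1 as follows. Draw $x\sim\nu$. If $\psi_{ij}(x)>0$, return a label that attains the maximum defining $\psi_{ij}(x)$, and otherwise return $\varnothing$. For this choice, \eqref{eq:claim} gives
\[
\avg_{I_1\times J_1}\int\psi_{ij}\,d\nu=\frac{\bar q}{\lambda}-\frac{\bar p}{8}\le\frac{\Theta+\eta/\Lambda}{8}.
\]
Also, $\avg_{I_1\times J_1}p_{ij}(Z_{ij})\lesssim\Theta$. Lemma \ref{lem:back} now yields
\[
\frac{\|M-M'\|_\trt^2}{64\lambda}=\avg_{I_1\times J_1}\ell_{ij}(Z_{ij})\lesssim\Theta+\eta/\Lambda ,
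\]
which is \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:est}}

Round the true shocks and additive effects, and replace $f$ by a nearest member $f^\circ$ of $\cF_\eps$. Mark the resulting discrete configuration with the superscript $\circ$. Every entry of $M^\circ-M$ is at most $4\eps$ in absolute value.

\textsc{Pre-treatment fit.} The logarithm of the number of discrete configurations is $\lesssim H(\eps)+n^2\log n$. Apply Lemma \ref{lem:ls} conditionally on the shocks and additive effects. Since $1/n\le\eps^2$,
\begin{equation}\label{eq:prefit}
\E\|\widetilde M-M\|_\pre^2\lesssim\eps^2+\frac{H(\eps)}{n^3}+\frac{\log n}{n}\lesssim\rho .
\end{equation}

\textsc{Post-treatment fit.} We first exhibit a good predictor. For a unit label $z=(a,\tilde a,v)$, put
\[
\Delta^z_s(b,c)=f^\circ_s(a,b,c)-f^\circ_s(\tilde a,b,c)+v,\qquad D_s(z)=\iint(\Delta_s^z)^2\,d\nu\,d\nu\in[0,16],
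\]
and let $\bar D(z)=\avg_{s\in\cT_0}D_s(z)$. Draw a uniform $m$-element subset $\cA$ of $\cT_0$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Thus (F1) gives
\[
\E\exp\Big(\frac{m\bar D(z)}{32}-\sum_{s\in\cA}\frac{D_s(z)}{16}\Big)\le1 .
\]
By (F2), there is a nonrandom $\cA$ such that, for all $z$,
\begin{equation}\label{eq:anchor1}
\bar D(z)\lesssim\avg_{s\in\cA}D_s(z)+\frac{\log n}{m}.
\end{equation}
Fix a unit $(i,j)$. Given its values in earlier periods, the pair $(B_{is},C_{js})$ has a density in $[\kappa^{-2},\kappa^2]$. Hence (F1) and (F2) give
\begin{equation}\label{eq:anchor2}
\E\max_z\ \avg_{s\in\cA}\Big(\frac{D_s(z)}{2\kappa^2}-\Delta^z_s(B^\circ_{is},C^\circ_{js})^2\Big)\lesssim\frac{\log n}{m}.
\end{equation}

Consider the predictor that uses $f^\circ$, this set $\cA$, and the rounded true values of the time-varying shocks and additive effects. Let $(\hat a,\hat\gamma)$ be its fit for unit $(i,j)$, and put $\hat z=(\hat a,A^\circ_{ij},\hat\gamma-\gamma^\circ_{ij})$. Its prediction in period $t$ differs from $M^\circ_{ijt}$ by $\Delta_t^{\hat z}(B^\circ_{it},C^\circ_{jt})$. Lemma \ref{lem:ls}, applied to the unit's $m$ outcomes, gives
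\[
\E\avg_{s\in\cA}\Delta_s^{\hat z}(B^\circ_{is},C^\circ_{js})^2\lesssim\eps^2+\frac{\log n}{m}.
\]
By \eqref{eq:anchor1} and \eqref{eq:anchor2}, the same bound holds for $\E\bar D(\hat z)$. By \eqref{eq:gridPR}, the expected squared error of this predictor in every post-treatment cell is then $\lesssim\Lambda(\eps^2+m^{-1}\log n)+\eta$.

Now condition on the shocks, the additive effects, and the pre-treatment outcomes. All predictors become fixed arrays, and the logarithm of their number is $\lesssim H(\eps)+n(m+T_1)\log n$. Apply Lemma \ref{lem:ls} to the untreated post-treatment cells and take expectations:
\begin{equation}\label{eq:postfit}
\E\|\widetilde M-M\|_\post^2\lesssim\Lambda\Big(\eps^2+\frac{\log n}{m}\Big)+\eta+\frac{H(\eps)}{n^2T_1}+\frac{(m+T_1)\log n}{nT_1}.
\end{equation}
Since $\sqrt{nT_1/\kappa}\le m\le2\sqrt{nT_1}$, this is within a constant of the bound in the theorem.

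\textsc{Extrapolation.} When the true shocks are balanced, $M^\circ$ is feasible in Step 3 of the estimator. The triangle inequality then gives
\[
\|\widehat M-M\|_\post^2+\Lambda\|\widehat M-M\|_\pre^2\lesssim\|\widetilde M-M\|_\post^2+\Lambda\|\widetilde M-M\|_\pre^2+\Lambda\eps^2 .
\]
Apply Theorem \ref{thm:id}(b), followed by \eqref{eq:prefit} and \eqref{eq:postfit}. The remaining event has probability $\lesssim n^{-2}$, and on it the loss is at most $64$. This bounds $\E\|\widehat M-M\|_\trt^2$.

Finally, $\widehat{ATT}-ATT$ is the average of $M-\widehat M+u$ over the treated cells. Its second moment is at most $2\E\|\widehat M-M\|_\trt^2+2n^{-2}$. \qed

\subsection{Proof of Corollary \ref{cor:id}}

Let $\cF$ contain all sequences with the stated properties. By the Arzel\`a--Ascoli theorem, applied in each of at most $2\kappa n$ periods, $H(r)=O(n)$ for every fixed $r>0$. Fix $\eta>0$, a dyadic $\eps^2$, and $k\ge1/\eps$ large enough for the oscillation condition. Then $(\eps,k)$ is admissible for large $n$, and $\rho\to\eps^2$. By Theorem \ref{thm:est}, the limit superior of the worst-case risk is $\lesssim\Lambda(\eta)\eps^2+\eta$. This is arbitrarily small if we choose first $\eta$ and then $\eps$, so a diagonal sequence gives the result. The last statement follows from Remark \ref{rem:PR}(i) with $T_1=1$, since any two continuous functions on a cube have a common modulus. \qed

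\subsection{Proof of Theorem \ref{thm:minimax}}

\textsc{Upper bounds.} Take a dyadic $\eps^2\in[1/n,2/n)$ and $k=\lceil1/\eps\rceil$. This pair is admissible for large $n$. Bounded $1$-Lipschitz functions on $[0,1]^3$ have supremum-norm entropy of order $r^{-3}$ (Kolmogorov and Tikhomirov, 1959), so $H(r)\lesssim r^{-3}$. Thus $\sum_{\delta\in\cD}\delta H(\sqrt\delta)\lesssim\sqrt n$ and $\rho\lesssim n^{-1}\log^3n$. Also $H(\eps)/(n^2T_1)\lesssim(nT_1)^{-1/2}$. Theorem \ref{thm:est} bounds both risks by a constant times
\[
\Lambda\Big(\frac{\log^3n}{n}+\frac{\log n}{\sqrt{nT_1}}\Big),
\]
which is the claimed rate when $T_1\ge n$.

For the lower bounds, let the errors be standard normal and let all treated outcomes equal zero. Unless stated otherwise, the shocks are independent and uniform, and the additive effects are zero.

\medskip
\textsc{Lower bound for cell means.} Let $f=0$. For $i\in I_1$ and $t\in\cT_1$, let $\gamma_{it}=\pm|J_0|^{-1/2}$ with independent uniform signs. The information about each sign is that of one $N(\pm1,1)$ observation. The Bayes risk for $M_{ijt}=\gamma_{it}$ is therefore a positive constant times $|J_0|^{-1}\ge(\kappa n)^{-1}$.

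\medskip
\textsc{Lower bound for the ATT.} Let $f^{\pre}=ab/2$. Every $\frac12$-Lipschitz function $f^{\post}$ of $a$ alone satisfies Assumption \ref{as:PR} with constants $(32,0)$. Indeed, with $x=(a-\tilde a)/2$,
\begin{equation}\label{eq:PRcheck}
(|x|+|v|)^2\le2(x^2+v^2)\le32\Big(\frac{x^2}3+xv+v^2\Big)=32\int_0^1(xb+v)^2\,db .
\end{equation}

Let $h=1/\lceil\sqrt{\kappa n}\rceil$, and let $N$ be the smallest even integer with $2^N\ge4\kappa^2n^2$. On $[-1,1]$, the Legendre polynomial $P_N$ satisfies $|P_N|\le1$, $|P_N'|\le N^2$, and $P_N(\pm1)=1$. It has mean square $1/(2N+1)$ and is orthogonal to all polynomials of lower degree. Let $\Psi$ be the $h$-periodic function equal to $P_N(2a/h-1)$ on $[0,h]$. Then $f^{\post}(a)=h\Psi(a)/(4N^2)$ is $\frac12$-Lipschitz.

Define two models $\mathbb P_\pm\in\mathcal P_n$ by giving the $A_{ij}$ of treated units the density $1\pm\Psi/2$. Under $\mathbb P_\pm$, the ATT has variance at most $2n^{-2}$ and mean $\mp\mu$, where
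\[
\mu=\frac{h}{8N^2(2N+1)}\gtrsim\frac1{\sqrt n\,\log^3n}.
\]

Reveal all shocks except the $A_{ij}$ of treated units. The conditional laws of the data then differ only through the pre-treatment outcomes of treated units, which are independent across units. For unit $(i,j)$, these outcomes have a sufficient statistic distributed as $N(A_{ij},\sigma^2)$, where $\sigma^{-2}=\sum_{s\in\cT_0}B_{is}^2/4\le\kappa n$. In particular, $\sigma\ge h$. Under the two models, the densities of this statistic differ by
\[
\int_0^1\Psi(a)\,\phi_\sigma(y-a)\,da ,
\]
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. On each period of $\Psi$, expand $a\mapsto\phi_\sigma(\cdot-a)$ about the midpoint to degree $N-1$. The polynomial part integrates to zero against $\Psi$. The Cauchy--Schwarz inequality for Hermite polynomials gives $\|\phi_\sigma^{(N)}\|_{L^1}\le\sigma^{-N}\sqrt{N!}$. Hence the remainder has $L^1$ norm at most
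\[
\frac{(h/2)^N}{N!}\,\|\phi_\sigma^{(N)}\|_{L^1}\le2^{-N}.
\]
There are at most $\kappa^2n^2$ treated units, so the total variation distance between the two laws of the data is at most $\kappa^2n^22^{-N}\le\frac14$.

Let an estimator have mean squared error at most $\mathcal R$ under both models, and use its sign to test between them. By Markov's inequality, each error probability is at most $2(\mathcal R+2n^{-2})/\mu^2$. The two error probabilities sum to at least $\frac34$. Therefore $\mathcal R\ge\frac3{16}\mu^2-2n^{-2}$, which is $\gtrsim1/(n\log^6n)$ for large $n$. \qed

\end{document}
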